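\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\var}{\varphi}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Necessary and sufficient conditions for regularization by iterative thresholding with mixed multi-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoramian, extending work of Daubechies, Defrise and De Mol, gave sufficient conditions under which the exact minimizers of a functional with several weighted $l^p$-penalties regularize a linear inverse problem. We replace them by necessary and sufficient conditions, and we allow the thresholding iteration to be stopped after any number of steps. We also identify the limits. They are either solutions of minimal penalty or points on a gradient flow of the penalty inside the solution set. In particular, parameters of different orders can make the exact minimizers fail even for exact data, and early stopping repairs this for all injective operators.
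\end{abstract}

\section{Introduction}

Let $K:\cH\to\cH'$ be a linear operator between real Hilbert spaces, scaled so that $\|K\|<1$. We want to approximate an element of the solution set
$$\cS=\{f: Kf=K\bar f\},$$
knowing only data $g$ with $\|g-K\bar f\|<\eps$.

Fix a countably infinite orthonormal basis $(\var_\ga)_{\ga\in\Ga}$ of $\cH$, a partition of $\Ga$ into nonempty \emph{blocks} $\Ga_1,\dots,\Ga_n$, exponents $1\le p_i\le2$ and weights $w_\ga\ge c>0$. With $f_\ga=\langle f,\var_\ga\rangle$ and $0\cdot\infty=0$, put
$$R_i(f)=\sum_{\ga\in\Ga_i}w_\ga|f_\ga|^{p_i},\qquad R_\al=\sum_{i=1}^n\al_iR_i,\qquad R=\sum_{i=1}^nR_i .$$
The functional with \emph{mixed multi-constraints} is
$$\Phi(f)=\|Kf-g\|^2+R_\al(f).$$
The associated thresholding iteration is $f^{m+1}=\bT f^m$, where
$$\bT f=\sum_{i=1}^n\sum_{\ga\in\Ga_i}S_{\al_iw_\ga,p_i}\big((f+K^*(g-Kf))_\ga\big)\var_\ga$$
and $S_{\mu,p}(t)$ is the minimizer of $x\mapsto(x-t)^2+\mu|x|^p$.

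The regularization theorem of Khoramian \cite[Theorem 2.20]{Kh}, whose case $n=1$ is due to Daubechies, Defrise and De Mol \cite{DDD}, assumes
\begin{equation}\label{old}
\al_i(\eps)\to0,\qquad \eps^2/\al_i(\eps)\to0,\qquad \al_i(\eps)/\al_j(\eps)\to1 .
\end{equation}
Its conclusion is that the exact minimizers of $\Phi$ tend to the element of $\cS$ with minimal $R$. In this paper we determine all choices of the parameters and of the number of iterations that give convergence.

A \emph{rule} assigns to each $\eps>0$ parameters $\al_i(\eps)\ge0$ and a stopping index $N(\eps)\in\{1,2,\dots,\infty\}$. Its output is $f_{\eps;g}=f^{N(\eps)}$. If $N=\infty$, we require all $\al_i>0$, we put $1/N=0$, and $f^\infty$ denotes any minimizer of $\Phi$; our results hold for every such selection. A \emph{problem} is a triple $(K,\bar f,f^0)$ with $\|K\|<1$, $R(\bar f)<\infty$ and $f^0\in\cH$. For a given problem, the rule \emph{converges to} a set $X$ if
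$$\lim_{\eps\to0}\Big[\sup_{\|g-K\bar f\|<\eps}\dist(f_{\eps;g},X)\Big]=0 .$$

Write $a=\max_i\al_i$. For an infinite block let $\omega_i=\liminf_{\ga\in\Ga_i}w_\ga$, so that $\omega_i=\infty$ means that its weights tend to infinity. Our conditions, as $\eps\to0$, are the following.
\begin{itemize}
\item[(C1)] $a\to0$ and $N\to\infty$.
\item[(C2)] $a=O(\al_i+1/N)$ for every infinite block $\Ga_i$.
\item[(C3)] For every infinite block $\Ga_i$,
\begin{align*}
\lim_{\eps\to0}\frac{\eps^2}{\al_i+1/N}&=0\quad\text{if }\omega_i<\infty,\\
\lim_{L\to\infty}\limsup_{\eps\to0}\frac{\eps^2}{L\al_i+1/N}&=0\quad\text{if }\omega_i=\infty .
\end{align*}
\item[(C4)] If $R_i$ takes the value $\infty$ on $\cH$, there is $\kappa>0$ such that, for each small $\eps$, either $\al_i=0$ or $N\al_i\ge\kappa$.
\end{itemize}
Let $\cS^\dagger$ be the set of minimizers of $R$ on $\cS$. In Theorem \ref{main} we show that a rule converges
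\begin{itemize}
\item to $\bar f$, for all problems with injective $K$, exactly when (C1)--(C3) hold;
\item to $\cS$, for all problems, exactly when (C1)--(C4) hold;
\item to $\cS^\dagger$, for all problems, exactly when (C1) and (C3) hold, $N\al_i\to\infty$ and $\al_i/\al_j\to1$.
\end{itemize}
Theorems \ref{long} and \ref{short} identify the limits. The rules \eqref{old} with $N=\infty$ are a special case of the third statement. Subsection 3.1 explains why, unlike \cite{Kh}, we state the hypothesis $R(\bar f)<\infty$ and treat $\cS^\dagger$ as a set.

Besides \cite{DDD,Kh}, the closest earlier results known to us are these.
\begin{itemize}
\item[\cite{En}] Engl gives necessary and sufficient conditions for linear one-parameter methods. For quadratic Tikhonov regularization, $\eps^2/\al\to0$ corresponds to strong convergence and bounded $\eps^2/\al$ to weak convergence.
\item[\cite{GHS}] Grasmair, Haltmeier and Scherzer prove, for exact minimizers and one weighted $l^p$-penalty, that the penalty of the error tends to zero.
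\item[\cite{IJT}] Ito, Jin and Takeuchi prove convergence of exact multi-penalty minimizers under a discrepancy principle, assuming that the ratios of the parameters stay bounded above and below.
\item[\cite{Gr}] Grasmair allows arbitrary ratios for exact minimizers when $\eps^2/a\to0$, but assumes that each penalty is coercive by itself. This fails for $R_i$ when $n\ge2$, and (C2) shows that his conclusion can then fail too.
\item[\cite{BM}] Bonesky and Maass prove regularization results for iterated shrinkage with adaptive operator evaluations and one exponent $1<p\le2$.
\item[\cite{PZTT}] Paik, Zhou, Telgarsky and Tibshirani interpret early stopping of soft thresholding as an additional quadratic penalty. This is the role of $1/N$ above.
\end{itemize}
To our knowledge, the characterization is new, for $n\ge2$ already in the case of exact minimizers. The techniques we borrow are credited where they are used. Section 2 contains the proofs and Section 3 some consequences.

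\section{Regularization by iterative thresholding with mixed multi-constraints}

\subsection{Estimates from the surrogate functionals}

The formula $\|x\|_M^2=\|x\|^2-\|Kx\|^2$ defines an equivalent Hilbert norm on $\cH$. The first lemma is standard; see \cite{DDD,Kh,BT}.

\begin{lemma}\label{basic}
A) $\bT x$ is the minimizer of $\Phi(f)+\|f-x\|_M^2$, and for all $h\in\cH$,
\begin{equation}\label{one}
\Phi(\bT x)+\|\bT x-x\|_M^2+\|\bT x-h\|^2\le\Phi(h)+\|x-h\|_M^2 .
\end{equation}
B) The sequence $\Phi(f^m)$ is non-increasing, and for $1\le m<\infty$,
\begin{equation}\label{sum}
\sum_{j=1}^m\Phi(f^j)+\|f^m-h\|^2\le m\Phi(h)+\|f^0-h\|^2 .
\end{equation}
In particular, for $1\le m\le\infty$,
\begin{equation}\label{val}
\Phi(f^m)\le\Phi(h)+\|f^0-h\|^2/m .
\end{equation}
C) For $\theta>0$, $\ \Phi((1+\theta)h-\theta f)\le2(1+\theta)^2(\Phi(h)+\Phi(f))$.
\end{lemma}

\begin{proof}
A) Up to a constant, the functional equals $\|f-x-K^*(g-Kx)\|^2+R_\al(f)$. Minimizing in each coordinate gives $\bT x$. The functional remains convex after $\|f\|^2$ is subtracted, which gives \eqref{one}.

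B) Monotonicity is \eqref{one} with $h=x$. Summing \eqref{one} and using $\|\cdot\|_M\le\|\cdot\|$ gives \eqref{sum}. For $m=\infty$, \eqref{val} holds by definition.

C) The residual of $(1+\theta)h-\theta f$ is $(1+\theta)(Kh-g)-\theta(Kf-g)$. Now apply $|s+t|^p\le2(|s|^p+|t|^p)$, valid for $1\le p\le2$, to every term.
\end{proof}

\begin{lemma}\label{BLlem}
A) For $L>0$, $\ \big(\sum_{\ga\in\Ga_i,\,w_\ga\ge L}f_\ga^2\big)^{p_i/2}\le R_i(f)/L$.

B) If $u_k\to u$ weakly and $R_i(u_k)$ is bounded, then $R_i(u)\le\liminf R_i(u_k)$ and
$$R_i(u_k)-R_i(u_k-u)\to R_i(u).$$
\end{lemma}

Part A follows from $\|\cdot\|_{l^2}\le\|\cdot\|_{l^{p_i}}$; with $L=c$ it controls the whole block. Part B is Fatou's lemma and the Brezis--Lieb lemma \cite{BL} for the measure with masses $w_\ga$ on $\Ga_i$.

\subsection{Convergence of almost minimizers}

In this subsection and the next we fix a problem and a rule satisfying (C1)--(C3). We also assume that
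\begin{equation}\label{hyp}
\text{(C4) holds, or $R$ is finite on $\ker K$.}
\end{equation}
Let $\eps_k\to0$ and $\|g_k-K\bar f\|<\eps_k$. We write $\al_{i,k},a_k,N_k,\Phi_k,\bT_k$ for the corresponding objects, and $f_k=f_{\eps_k;g_k}$. Every such sequence has a subsequence of one of the following two types.
\begin{itemize}
\item[] \emph{Long runs:} $N_ka_k\to\infty$ and $\al_{i,k}/a_k\to\la_i$ for all $i$. Put $b_k=a_k$.
\item[] \emph{Short runs:} $N_k\al_{i,k}\to\la_i<\infty$ for all $i$. Put $b_k=1/N_k$.
\end{itemize}
We assume that the sequence is of one of these types, and we discard finitely many $k$ when convenient. Thus $0<b_k\to0$, $\al_{i,k}/b_k\to\la_i$ and $1/N_k\le b_k$. Define
$$\Psi_k=\Phi_k/b_k,\qquad
\Psi(f)=\begin{cases}R_\la(f)&f\in\cS,\\ \infty&f\notin\cS,\end{cases}\qquad D=\{f:\Psi(f)<\infty\}.$$
The functional $\Psi$ is convex and lower semicontinuous. Its domain $D$ is an affine space containing $\bar f$, not necessarily closed.

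\begin{lemma}\label{facts}
A) $\eps_k^2/b_k$ is bounded. For long runs, $\la_i>0$ for every infinite block.

B) For $h\in D$ we have $R_{\al_k}(h)/b_k\to R_\la(h)$ and $\limsup\Psi_k(h)<\infty$.

C) If $\Psi_k(u_k)$ is bounded, then $Ku_k\to K\bar f$, $R_i(u_k)$ is bounded whenever $\la_i>0$, and all weak cluster points of $(u_k)$ lie in $D$.

D) At least one of the following holds:
\begin{itemize}
\item[(I)] $\eps_k^2/b_k\to0$;
\item[(II)] $\la_i>0$ and $\omega_i=\infty$ for every infinite block.
\end{itemize}
\end{lemma}

\begin{proof}
A) There is an infinite block, so (C3) gives the first claim. For the second, divide (C2) by $a_k$.

B) It suffices to show that $R_i(h)=\infty$ implies $\al_{i,k}=0$ for large $k$. If $R_i(h)=\infty$, then $\Ga_i$ is infinite and $\la_i=0$. By A the runs are short, so $N_k\al_{i,k}\to0$. Also $R(h-\bar f)=\infty$ and $h-\bar f\in\ker K$. Hence (C4) holds by \eqref{hyp}, and it gives the claim.

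C) We have $\|Ku_k-g_k\|^2=O(b_k)$ and $\al_{i,k}R_i(u_k)=O(b_k)$. Apply Lemma \ref{BLlem}B.

D) Suppose $\eps_k^2/b_k\to\sigma>0$ along a subsequence, and let $\Ga_i$ be infinite. Since $\al_{i,k}+1/N_k=O(b_k)$, (C3) excludes $\omega_i<\infty$. If $\la_i=0$, then along this subsequence $\liminf\eps_k^2/(L\al_{i,k}+1/N_k)\ge\sigma$ for every $L$. This also contradicts (C3).
\end{proof}

\begin{proposition}\label{almost}
Let $\nu\ge0$, with $\nu>0$ in the case of short runs. Let $x_k\to x$ in norm, and put
$$Q_k(f)=\Psi_k(f)+\nu\|f-x_k\|_M^2,\qquad Q(f)=\Psi(f)+\nu\|f-x\|_M^2 .$$
Suppose that $(u_k)$ is bounded and $Q_k(u_k)\le\inf Q_k+o(1)$. Then every subsequence of $(u_k)$ has a further subsequence converging in norm to a minimizer $u$ of $Q$. In case (I), moreover, $R_i(u_k-u)\to0$ along it whenever $\la_i>0$.
\end{proposition}

\begin{proof}
Since $Q_k(\bar f)$ is bounded, so is $\Psi_k(u_k)$. Pass to a subsequence with weak limit $u$. Then $u\in D$. Let $h\in D$ be arbitrary.

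\emph{Case (I).} By Lemma \ref{facts}B, $Q_k(h)\to Q(h)$. Therefore
$$\limsup_k\Big[\sum_{\la_i>0}\frac{\al_{i,k}}{b_k}R_i(u_k)+\nu\|u_k-x_k\|_M^2\Big]\le Q(h).$$
The lower limit of each term in the bracket is at least the corresponding term of $Q(u)$. So $u$ minimizes $Q$. Taking $h=u$, we see that each term converges to the corresponding term of $Q(u)$. By Lemma \ref{BLlem}B, $R_i(u_k-u)\to0$ whenever $\la_i>0$.

If $\nu>0$, weak convergence and convergence of the $M$-norms give $u_k\to u$. If $\nu=0$, every infinite block has $\la_i>0$, and Lemma \ref{BLlem}A gives norm convergence on it. On the finite blocks weak convergence suffices.

\emph{Case (II).} On an infinite block, $R_i(u_k)$ is bounded and only finitely many weights lie below any given $L$. Lemma \ref{BLlem}A therefore gives $u_k\to u$ in norm.

The noise contribution to $Q_k$ need not vanish now, so we compare $u_k$ with $u_k+z$, where $z=h-u\in\ker K$. These two vectors have the same residual. For $\la_i>0$, apply Lemma \ref{BLlem}B to $u_k+z$ and to $u_k$, and subtract:
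$$R_i(u_k+z)-R_i(u_k)\to R_i(h)-R_i(u).$$
The blocks with $\la_i=0$ are finite and contribute $o(1)$. Consequently
$$0\le\lim_k\big[Q_k(u_k+z)-Q_k(u_k)\big]=Q(h)-Q(u),$$
so $u$ minimizes $Q$.
\end{proof}

\subsection{Strong limits of the stopped iterates}

\begin{theorem}\label{long}
{\bf (Long runs)} For long runs, every subsequence of $(f_k)$ has a further subsequence converging in norm to a minimizer $u$ of $R_\la$ on $\cS$. If $\eps_k^2/a_k\to0$, then also $R_i(f_k-u)\to0$ along it whenever $\la_i>0$.
\end{theorem}

\begin{proof}
The parameters of the finite blocks may be arbitrarily small, so boundedness needs an argument. We use a sign argument in the spirit of Stewart's bound for scaled projections \cite{St}.

Call $v$ \emph{reduced} if it has the least norm in the closed convex set
$$\{v'\in v+\ker K:\ |v'_\ga|\le|v_\ga|\text{ for all }\ga\}.$$
For any $v$, the element $v'$ of least norm in this set is reduced and satisfies $\Phi_k(v')\le\Phi_k(v)$. If all $\al_{i,k}>0$, every minimizer of $\Phi_k$ is reduced. We can therefore choose reduced vectors $v_k$ with
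$$\Phi_k(v_k)\le\inf\Phi_k+1/N_k,$$
taking $v_k=f_k$ when $N_k=\infty$. Then $\Psi_k(v_k)$ is bounded. By Lemmas \ref{facts} and \ref{BLlem}A, so are $Kv_k$ and the components of $v_k$ on the infinite blocks.

Suppose $\|v_k\|\to\infty$ along a subsequence. Along a further subsequence, $v_k/\|v_k\|$ converges in norm to a unit vector $z\in\ker K$ supported on the finite blocks. On the support of $z$ we have $(v_k)_\ga/z_\ga\to+\infty$, so $|(v_k-z)_\ga|<|(v_k)_\ga|$ there for large $k$. This is impossible because $v_k$ is reduced. Hence $(v_k)$ is bounded.

For finite $N_k$, \eqref{sum} and \eqref{val} with $h=v_k$ give
$$\|f_k-v_k\|^2\le1+\|f^0-v_k\|^2,\qquad
\Psi_k(f_k)\le\inf\Psi_k+\frac{1+\|f^0-v_k\|^2}{N_ka_k}.$$
Both inequalities are trivial for $N_k=\infty$. Apply Proposition \ref{almost} with $\nu=0$.
\end{proof}

For short runs we use the following facts from Brezis \cite{Br} and Crandall and Liggett \cite[Section 1]{CL}.

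\begin{lemma}\label{CLlem}
Let $F$ be a proper, convex, lower semicontinuous functional on a Hilbert space with norm $|\cdot|$. For $s>0$ let $J_sx=(I+\frac s2\partial F)^{-1}x$ be the minimizer of $F(f)+|f-x|^2/s$.

A) $J_s$ is nonexpansive. If $y=J_sx$ and $|x-y|/s\le L$, then for integers $l\ge1$ and $N\ge m\ge1$,
$$|(J_{1/N})^ly-y|\le Ll/N,\qquad |(J_{1/N})^Ny-(J_{1/m})^my|\le2L/\sqrt m .$$

B) Let $x$ lie in the closure of the domain of $F$. Then $J_sx\to x$ as $s\to0$, and $Ux=\lim_m(J_{1/m})^mx$ exists. The map $U$ is nonexpansive, and $Ux$ is the value at time $1$ of the solution of $u'\in-\frac12\partial F(u)$, $u(0)=x$.
\end{lemma}

Passing from resolvents to semigroups is a classical method \cite{BP}, and Theorem \ref{short} below is a relative of the product formula of Kato and Masuda \cite{KM}. Our starting point $f^0$, however, need not lie in $\overline D$. The next lemma shows that the iteration first carries it to its projection onto $\overline D$. Testing with a reflected iterate is an idea from Bruck's work on even functionals \cite{Bk}; here the reflection is also dilated by a large factor.

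\begin{lemma}\label{layer}
For short runs, let $x$ be the orthogonal projection of $f^0$ onto $\overline D$. Put $l_{k,j}=\lceil2^{-j}N_k\rceil$ and $u_{k,j}=\bT_k^{l_{k,j}}f^0$ for $j\ge0$. Every subsequence of the indices $k$ has a further subsequence along which
$$\lim_{j\to\infty}\limsup_{k\to\infty}\|u_{k,j}-x\|=0 .$$
\end{lemma}

\begin{proof}
Here $\Psi_k=N_k\Phi_k$. By \eqref{sum} with $h=\bar f$, there is a constant $B$ such that
\begin{equation}\label{B}
\sum_{m=1}^{N_k}\Phi_k(\bT_k^mf^0)\le B,\qquad \|u_{k,j}-\bar f\|^2\le B .
\end{equation}
Put $E_{k,j}=l_{k,j}\Phi_k(u_{k,j})$. Since the terms of the sum are non-increasing,
$$E_{k,j}\le B,\qquad \sum_{j\ge0}(l_{k,j}-l_{k,j+1})\Phi_k(u_{k,j})\le B .$$
Pass to a diagonal subsequence with $E_{k,j}\to E_j$ for every $j$. As $N_k\to\infty$, we have $l_{k,j+1}/l_{k,j}\to1/2$. Hence $\sum_jE_j\le2B$, and so $E_j\to0$.

Fix $h\in D$, $\theta>0$ and $j$, and write $v=u_{k,j}-h$. Since $\Psi_k(u_{k,j})\le2^jB$, all weak cluster points of the bounded sequence $(u_{k,j})_k$ lie in $D$. Since $f^0-x$ is orthogonal to $D-h$, it follows that $\langle f^0-x,v\rangle\to0$ as $k\to\infty$.

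Apply \eqref{sum} with $m=l_{k,j}$ and the test vector $h-\theta v$. By Lemma \ref{basic}C,
$$(1+\theta)^2\|v\|^2\le\|f^0-h+\theta v\|^2+2(1+\theta)^2\big(l_{k,j}\Phi_k(h)+E_{k,j}\big).$$
Expand the square, cancel $\theta^2\|v\|^2$, and use
$$2\langle f^0-h,v\rangle\le2\langle f^0-x,v\rangle+\|x-h\|^2+\|v\|^2 .$$
After division by $\theta$ we obtain
\begin{align*}
\limsup_k\|u_{k,j}-h\|^2\le{}&\|x-h\|^2+\frac{\|f^0-h\|^2}{\theta}\\
&+\frac{2(1+\theta)^2}{\theta}\Big(2^{-j}\limsup_k\Psi_k(h)+E_j\Big).
\end{align*}
Let $j\to\infty$ and then $\theta\to\infty$. This gives
$$\limsup_j\limsup_k\|u_{k,j}-x\|\le2\|x-h\|,$$
and $h\in D$ can be taken arbitrarily close to $x$.
\end{proof}

\begin{theorem}\label{short}
{\bf (Short runs)} For short runs, $f_k\to u(1)$ in norm, where
$$u'(t)\in-\tfrac12\partial\Psi(u(t))$$
and $u(0)$ is the orthogonal projection of $f^0$ onto $\overline D$. If $N_k\eps_k^2\to0$, then also $R_i(f_k-u(1))\to0$ whenever $\la_i>0$.
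\end{theorem}

\begin{proof}
Apply Lemma \ref{CLlem} in the norm $\|\cdot\|_M$. Let $J^k_s$ be the maps associated with $\Psi_k$, and $J_s,U$ those associated with $\Psi$. By Lemma \ref{basic}A, $\bT_k=J^k_{1/N_k}$. For fixed $y$, the difference $\|f-y\|^2-\|f-y\|_M^2$ is constant on $\cS$. So the original norm gives the same maps $J_s$ and $U$, and $u(1)=Ux$ with $x=u(0)$.

If $y_k\to y$, comparison with $\bar f$ shows that $J_s^ky_k$ is bounded. Proposition \ref{almost} with $\nu=1/s$ therefore gives
\begin{equation}\label{res}
y_k\to y\quad\Longrightarrow\quad J_s^ky_k\to J_sy .
\end{equation}

It suffices to prove $f_k\to Ux$ along the subsequences provided by Lemma \ref{layer}. Fix $s>0$ and put $y_k=J_s^kx$ and $y=J_sx$. Then $y_k\to y$ and $L=\sup_k\|x-y_k\|_M/s$ is finite. For fixed $m$ and large $k$,
$$\|\bT_k^{N_k}y_k-(J^k_{1/m})^my_k\|_M\le2L/\sqrt m ,$$
and $(J^k_{1/m})^my_k\to(J_{1/m})^my$ by \eqref{res}. Letting $m\to\infty$, we conclude that $\bT_k^{N_k}y_k\to Uy$. Next, nonexpansiveness gives
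$$\|f_k-\bT_k^{N_k}y_k\|_M\le\|u_{k,j}-\bT_k^{l_{k,j}}y_k\|_M\le\|u_{k,j}-y_k\|_M+Ll_{k,j}/N_k .$$
Letting $k\to\infty$ and then $j\to\infty$, we get $\limsup\|f_k-Uy\|_M\le\|x-y\|_M$. Hence
$$\limsup_k\|f_k-Ux\|_M\le2\|x-J_sx\|_M ,$$
and the right side tends to $0$ with $s$. This proves the first claim.

For the second, note that $\Psi_k(f_k)\le B$ by \eqref{B}, so $Ux\in D$. Let $\rho_k$ be the $M$-length of the last step of the iteration. The $M$-lengths of the steps are non-increasing. Summing \eqref{one}, with the current iterate as test vector, over the steps after $l=l_{k,1}$ gives $(N_k-l)\rho_k^2\le\Phi_k(u_{k,1})\le B/l$. Thus $N_k\rho_k$ is bounded. Now \eqref{one} for the last step, with $h=Ux$, gives
$$\Psi_k(f_k)\le\Psi_k(Ux)+2N_k\rho_k\|f_k-Ux\|_M .$$
If $N_k\eps_k^2\to0$, the right side tends to $\Psi(Ux)$. As in Case (I) of Proposition \ref{almost}, this implies $R_i(f_k-Ux)\to0$ whenever $\la_i>0$.
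\end{proof}

\subsection{Necessity of the conditions}

The operators constructed below map $\cH$ to itself. In all coordinates for which nothing else is prescribed we put $(Kf)_\ga=d_\ga f_\ga$, where $0<d_\ga\le1/4$ and $d_\ga\to0$. Each operator is the sum of such a diagonal part and a series of finite-rank operators whose norms add up to at most $1/2$. Hence it is compact and $\|K\|<1$. We keep the notation $f_k=f_{\eps_k;g_k}$, and $P_E$ denotes the projection onto the coordinates in $E$.

\begin{proposition}\label{nec}
If one of (C1)--(C3) fails, there is a problem with compact injective $K$ and $f^0=0$ for which the rule does not converge to $\bar f$.
\end{proposition}

\begin{proof}
\emph{Condition (C1).} Let $K$ be diagonal, $\ga\in\Ga_i$, $\bar f=\var_\ga$ and $g=K\bar f$. Write $S=S_{\al_iw_\ga,p_i}$. The $\ga$-coordinates of the iterates satisfy $t_0=0$ and $t_{m+1}=S(t_m+d_\ga^2(1-t_m))$. The function $S$ is non-decreasing and $0\le S(t)\le t$ for $t\ge0$. Therefore
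$$t_N\le\min\{1-(1-d_\ga^2)^N,\ S(1)\}.$$
This also holds for $N=\infty$, since the $\ga$-coordinate of the minimizer lies in $[0,1]$ and is a fixed point of the recursion. The number $S(1)$ is non-increasing in $\al_i$ and less than $1$ for $\al_i>0$. So $t_N\to1$ forces $N\to\infty$ and $\al_i\to0$.

\emph{Condition (C2).} Suppose that $\Ga_i$ is infinite and $(\al_{i,k}+1/N_k)/a_k\to0$ along some $\eps_k\to0$. We may assume $a_k=\al_{j,k}$ for a fixed $j\ne i$. Choose $\ga_0\in\Ga_j$ and distinct $\ga_1,\ga_2,\ldots\in\Ga_i$. Thin out $(\eps_k)$, and then choose $d_{\ga_k}$, so that
$$4^k(1+w_{\ga_k})(\al_{i,k}+1/N_k)\le a_k/k,\qquad 4^kd_{\ga_k}^2\le a_k/k .$$
Define
$$(Kf)_{\ga_0}=\frac14\Big(f_{\ga_0}+\sum_{k\ge1}2^{-k}f_{\ga_k}\Big).$$
Then $K$ is injective. Take $\bar f=\var_{\ga_0}$ and $g_k=K\bar f$. The vector $h=2^k\var_{\ga_k}$ satisfies $Kh-g_k=2^kd_{\ga_k}\var_{\ga_k}$, so \eqref{val} gives
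$$c\,a_k|(f_k)_{\ga_0}|^{p_j}\le\Phi_k(f_k)\le2a_k/k .$$
Thus $(f_k)_{\ga_0}\to0$. Although the data are exact, $f_k$ does not even converge weakly to $\bar f$.

\emph{Condition (C3).} If it fails for $\Ga_i$, there are $B\ge1$, $\eps_k\to0$ and distinct $\ga_k\in\Ga_i$ with
$$\al_{i,k}w_{\ga_k}+1/N_k\le B\eps_k^2 .$$
Indeed, if $\omega_i<\infty$, choose indices with bounded weights. If $\omega_i=\infty$, the upper limit in (C3) is non-increasing in $L$, so it exceeds a fixed positive number for all $L$. In that case choose $\ga_k$ first and then $\eps_k$, using $L=w_{\ga_k}$.

Put $t=1/(16B)$. After discarding finitely many $k$, let $K$ be diagonal with $d_{\ga_k}=\eps_k/(2t)$. Take $\bar f=0$ and $g_k=\frac12\eps_k\var_{\ga_k}$. By \eqref{val} with $h=t\var_{\ga_k}$,
$$\|Kf_k-g_k\|^2\le\al_{i,k}w_{\ga_k}t^{p_i}+t^2/N_k\le\eps_k^2/16 .$$
Hence $(f_k)_{\ga_k}\ge t/2$, and $f_k\not\to0$.
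\end{proof}

The next result shows that very small positive parameters can be harmful even when zero parameters are not.

\begin{proposition}\label{nec4}
If (C1) holds and (C4) fails, there is a problem with compact $K$ and $\dim\ker K=1$ for which the rule does not converge to $\cS$.
\end{proposition}

\begin{proof}
There are an index $i$ for which $R_i$ takes the value $\infty$, and a sequence of noise levels tending to $0$ along which $0<N\al_i\to0$. The block $\Ga_i$ is infinite, and either $p_i<2$ or its weights are unbounded.

Given $\mu,\delta>0$, we can find a vector $x$ with $\|x\|=\delta$, whose support $E\subset\Ga_i$ is finite and avoids any prescribed finite set, such that $\mu w_\ga|x_\ga|^{p_i}\ge x_\ga^2$ on $E$. If $p_i<2$, spread $x$ evenly over sufficiently many coordinates. Otherwise use one coordinate with a large weight. For such $x$, all real $r$ and all $f\in\cH$,
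\begin{equation}\label{rough}
\|P_Ef-rx\|^2+\mu R_i(f)\ge\min(r^2,1)\,\delta^2/4 .
\end{equation}
To check this coordinatewise, use the first term if $|f_\ga|\le\min(|r|,1)|x_\ga|/2$, and the second term otherwise.

Fix $\ga_0\in\Ga_i$ and put $e_k=2^{-k-2}$. For $k=1,2,\dots$ make the following choices in order.
\begin{itemize}
\item[(i)] Choose an unused $\ga_k\in\Ga_i$, and put $v_k=\var_{\ga_0}+\var_{\ga_k}+\sum_{1\le j<k}x_j$.
\item[(ii)] Choose $0<\delta_k\le2^{-k}$ with $N_j\delta_k^2\le2^{-k}$ for $1\le j<k$.
\item[(iii)] Choose $\eps_k<1/k$ from the given sequence so that $N_ke_k^2\delta_k^2\ge k$ and $N_k\al_{i,k}R_i(v_k)\le1/k$.
\item[(iv)] Choose $x_k$ as above for $\mu=\al_{i,k}$ and $\delta=\delta_k$, with support $E_k$ consisting of unused indices. Choose $d_{\ga_k}$ with $N_kd_{\ga_k}^2\le1/k$.
\end{itemize}
Define
$$(Kf)_{\ga_0}=0,\qquad P_{E_k}Kf=e_k\big(P_{E_k}f-(f_{\ga_0}-f_{\ga_k})x_k\big).$$
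The kernel of $K$ is spanned by $z=\var_{\ga_0}+\sum_jx_j$. Take $\bar f=0$, $g_k=0$ and $f^0=z$.

We have $Kv_k=d_{\ga_k}\var_{\ga_k}-\sum_{j>k}e_jx_j$, so (ii)--(iv) give $N_k\Phi_k(v_k)\to0$. Also $\|z-v_k\|\to1$. By \eqref{sum},
\begin{equation}\label{contra}
N_k\Phi_k(f_k)+\|f_k-v_k\|^2\le1+o(1).
\end{equation}
Put $r_k=(f_k)_{\ga_0}-(f_k)_{\ga_k}$. By \eqref{rough} and (iii), $N_k\Phi_k(f_k)\ge k\min(r_k^2,1)/4$. Hence $r_k\to0$.

If $\dist(f_k,\cS)\to0$, then $\|f_k-s_kz\|\to0$ for some real $s_k$, and $r_k=s_k+o(1)$. It follows that $f_k\to0$. Since $\|v_k\|^2\ge2$, this contradicts \eqref{contra}.
\end{proof}

\subsection{The regularization theorem}

We can now prove the main result, with the definitions of Section 1.

\begin{theorem}\label{main}
Let the blocks $\Ga_i$, the exponents $1\le p_i\le2$ and the weights $w_\ga\ge c>0$ be given, and let $(\al(\eps),N(\eps))$ be any rule.

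A) The rule converges to $\bar f$ for every problem with injective $K$ if and only if (C1)--(C3) hold.

B) The rule converges to $\cS$ for every problem if and only if (C1)--(C4) hold.

C) The rule converges to $\cS^\dagger$ for every problem if and only if (C1) and (C3) hold and
$$N\al_i\to\infty,\qquad \al_i/\al_j\to1\qquad\text{for all }i,j .$$

The conditions remain necessary if only compact operators are considered and, in C, only problems for which $\cS^\dagger$ is a single point.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} If convergence fails, there are $\eps_k\to0$ and admissible $g_k$ such that $f_k$ stays at a positive distance from the target set. Pass to a subsequence of long or short runs. In A and B, assumption \eqref{hyp} holds. By Theorems \ref{long} and \ref{short}, a further subsequence converges to a point of $\cS$, a contradiction. The conditions in C imply (C2) and (C4), and they allow only long runs with $\la=(1,\dots,1)$. Theorem \ref{long} then gives a limit in $\cS^\dagger$, again a contradiction.

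\emph{Necessity.} Parts A and B follow from Propositions \ref{nec} and \ref{nec4}. In C, Proposition \ref{nec} gives (C1)--(C3), and two conditions remain.

Suppose that $N_k\al_{i,k}\le B$ along some $\eps_k\to0$. Fix $\ga\in\Ga_i$, and let $K$ be compact and diagonal with kernel spanned by $\var_\ga$. Take $\bar f=0$ and $g_k=0$, so that $\cS^\dagger=\{0\}$. Start from $f^0=t_0\var_\ga$ with $t_0=2e^{Bw_\ga}$. The iterates are $t_m\var_\ga$, where $t_{m+1}=S_{\al_{i,k}w_\ga,p_i}(t_m)\ge0$. The optimality condition for $t_{m+1}$ gives
$$t_m-t_{m+1}\le\al_{i,k}w_\ga(1+t_{m+1}).$$
Hence $1+t_{N_k}\ge(1+t_0)e^{-Bw_\ga}\ge2$, and convergence fails. Therefore $N\al_i\to\infty$ for every $i$.

If the ratios do not all tend to $1$, there is a sequence of long runs with $\la_i<1=\la_j$ for some $i,j$. Choose $\ga\in\Ga_i$, $\ga'\in\Ga_j$ and $\theta>1$ with $\theta\la_i<1$. Put
$$\bar f=\var_\ga+\var_{\ga'},\qquad z=\frac{\theta}{p_iw_\ga}\var_\ga-\frac1{p_jw_{\ga'}}\var_{\ga'},$$
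and let $K$ be compact, of norm less than $1$, with kernel spanned by $z$. The coercive convex function $s\mapsto R(\bar f+sz)$ is either strictly convex or piecewise linear with nonzero slopes among $\pm\theta\pm1$. So it has a unique minimizer. This minimizer is negative, because the derivative at $0$ is $\theta-1>0$. The derivative of $s\mapsto R_\la(\bar f+sz)$ at $0$ is $\theta\la_i-1<0$, so all its minimizers are positive. Since $R$ is finite on $\ker K$, Theorem \ref{long} applies and gives a limit outside $\cS^\dagger$.
\end{proof}

\section{Consequences for some minimization problems}

\subsection{Exact minimizers}

For $N=\infty$ condition (C4) is automatic, and Theorem \ref{main} takes the following form.

\begin{corollary}
The minimizers of $\Phi$ converge to $\cS$ for every problem if and only if $\max_j\al_j\to0$ and, for every infinite block $\Ga_i$,
$$\max_j\al_j=O(\al_i),\qquad
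\eps^2=\begin{cases}o(\al_i)&\text{if }\omega_i<\infty,\\ O(\al_i)&\text{if }\omega_i=\infty.\end{cases}$$
They converge to $\cS^\dagger$ for every problem if and only if, in addition, $\al_i/\al_j\to1$ for all $i,j$.
\end{corollary}

For example, if the weights tend to infinity, then $\al_1=\dots=\al_n=\eps^2$ gives norm convergence to $\cS^\dagger$, although \eqref{old} excludes this choice.

As a second example, take two infinite blocks with $\al_1=\eps$ and $\al_2=\eps^{3/2}$. Each parameter satisfies the classical one-parameter conditions, but the exact minimizers fail for some compact injective $K$. Stopping after $N=\lceil1/\eps\rceil$ steps restores convergence for every injective $K$. If $p_2<2$, this stopped rule still fails for some non-injective $K$. If we then replace $\al_2$ by $0$, it converges to $\cS$ for every problem.

We now return to the two differences from the formulation in \cite{Kh}. First, it is asserted there that $\cS^\dagger$ is a single point as soon as one exponent exceeds $1$. This need not be so. Let $\ga,\ga'$ have equal weights and lie in a block with exponent $1$, let $\var_\ga-\var_{\ga'}$ span $\ker K$, and let $\bar f=\var_\ga$. Then $\cS^\dagger$ is a segment, whatever the other exponents are.

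Second, the theorem in \cite{Kh} is stated for all $\bar f\in\cH$, while its proof uses a solution of finite penalty. This hypothesis cannot be removed for any rule satisfying \eqref{old} with $N=\infty$.

\begin{proposition}
Suppose that $\al_i\to0$ and $N\al_i\ge\kappa>0$ for small $\eps$. For every $\bar f\in\cH$ with $R_i(\bar f)=\infty$ there is a compact injective $K$ with $\|K\|<1$ such that, for $f^0=0$ and $g=K\bar f$, the outputs $f_{\eps;g}$ do not converge to $\bar f$.
\end{proposition}

\begin{proof}
Choose successively indices $\ga_k$ and finite sets $E_k$ in $\Ga_i$, with no index used twice, such that $\bar f_\ga\ne0$ on $E_k$ and $x_k=P_{E_k}\bar f$ satisfies $R_i(x_k)\ge k(1+w_{\ga_k})$. Put
$$e_k=\frac{2^{-k-2}}{1+\|\bar f\|},\qquad B=1+(1+\|\bar f\|)^2(1+1/\kappa).$$
Choose $\eps_k\to0$ so small that $N_k\al_{i,k}\ge\kappa$ and
\begin{equation}\label{small}
B\al_{i,k}(1+w_{\ga_k})\le\frac{e_k^2}{16}\min_{\ga\in E_k}\bar f_\ga^2 ,
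\end{equation}
and choose $d_{\ga_k}^2\le\al_{i,k}$. With the conventions of Subsection 2.4, define $P_{E_k}Kf=e_k(P_{E_k}f+f_{\ga_k}x_k)$. This operator is injective.

Both the functional and the iteration decouple on the coordinates $E_k\cup\{\ga_k\}$. Apply \eqref{val} to this subproblem with $h=(\bar f_{\ga_k}+1)\var_{\ga_k}$. Writing $r_k=(f_k-\bar f)_{\ga_k}$, we obtain
$$e_k^2\|P_{E_k}f_k-(1-r_k)x_k\|^2+\al_{i,k}R_i(P_{E_k}f_k)\le B\al_{i,k}(1+w_{\ga_k}).$$
Suppose $|r_k|\le1/4$. The first term and \eqref{small} give $|(f_k)_\ga|\ge|\bar f_\ga|/2$ on $E_k$. The second term then gives $k/4\le B$. Hence $\|f_k-\bar f\|>1/4$ for all $k>4B$.
\end{proof}

\subsection{Multi-frames and mixed penalties}

The multi-frame functionals of Teschke \cite{Te} and the decomposition functionals of Daubechies and Teschke \cite{DT} are instances of $\Phi$ on a product space, with one block for each factor; see \cite[Section 3]{Kh}. Theorems \ref{long} and \ref{short}, and the sufficiency statements of Theorem \ref{main}, therefore apply to them.

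As an illustration, let $A$ be injective with $\|A\|<1/\sqrt2$, let $\|g-Ah\|<\eps$ for some $h\in\cH$, and consider
$$\|A(u+v)-g\|^2+\al_1\sum_\ga|u_\ga|+\al_2\|v\|^2 .$$
The solution set is $\{(u,v):u+v=h\}$, and it contains the point $(0,h)$ of finite penalty. Suppose that
$$\al_2\to0,\qquad \eps^2/\al_2\to0,\qquad N\al_2\to\infty,\qquad \al_1/\al_2\to\rho\in(0,\infty).$$
By Theorem \ref{long}, the stopped iterates converge in norm, uniformly in $g$, to the minimizer of $\rho\sum_\ga|u_\ga|+\|v\|^2$ subject to $u+v=h$. This minimizer is
$$u=\sum_\ga S_{\rho,1}(h_\ga)\var_\ga,\qquad v=h-u .$$
Thus the limiting ratio of the parameters sets the threshold that separates the two components.

\end{document}
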